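# Lower Bounds on the Sparsity Retained by Dimension Reduction for K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature hashing shortens the centroids of K-means without adding nonzero entries to the input vectors. We ask how few nonzeros any map can produce if it preserves the objective of every clustering within a factor $1\pm\epsilon$. The map may be nonlinear and may depend on the data. For $s$-sparse inputs and $\epsilon$ between $K^{-0.49}$ and a small constant, the worst-case answer is $\Theta(\min\{s,\epsilon^{-2}\log K\})$ nonzeros per vector when the output dimension is unrestricted. In particular, the Johnson–Lindenstrauss bound stays optimal when only nonzero coordinates are counted. When the dimension is at most $K^{0.99}$, we show that the number of nonzeros must be multiplied by the column sparsity of sparse random projection, until it comes within a factor $\log(1/\epsilon)$ of the dense bound. This second result assumes $s\le 2^{c/\sqrt\epsilon}$ and a narrower range of $\epsilon$.

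## 1 Introduction

Two quantities govern the cost of K-means on sparse data. The dimension $m$ determines the memory used by the dense centroids. The number of nonzeros in an input vector determines the time needed to compare it with a centroid. Senuma (2011) proposed feature hashing (Weinberger et al., 2009) for K-means because it reduces the first quantity without increasing the second, and he bounded the distortion of the objective for a fixed clustering.

To preserve all clusterings within $1\pm\epsilon$, a hash size of $O(K^2/\epsilon^2)$ suffices (Cohen et al., 2015). Sparse random projection reaches a much smaller dimension, but turns each nonzero into many. One might hope to avoid this by examining the data and encoding each vector as a whole, or even to make the vectors sparser by using a very large dictionary.

In this paper, we limit both possibilities. Fix a small $\delta>0$, let $\epsilon$ be at most a constant depending on $\delta$, and write $L=\ln K$. The inputs have at most $s$ nonzeros each.

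First, if $\epsilon\ge K^{-1/2+\delta}$ and the output dimension is unrestricted, then in the worst case the best map produces
$$\Theta(\min\{s,\ L/\epsilon^2\})$$
nonzeros per vector on average (Theorem 4.8). Larsen and Nelson (2017) proved that some set of $K$ points needs $\Omega(L/\epsilon^2)$ dimensions. We show that some such set needs that many nonzeros per point, however many dimensions are available.

Second, suppose that $\epsilon\ge K^{-\delta/10}$, $L/\epsilon^3\le m\le K^{1-\delta}$ and $s\le2^{c/\sqrt\epsilon}$. If $s\le1/\epsilon$ or $s\ge1/\epsilon^2$, the answer in dimension $m$ is
$$\Theta\left(\min\left\{\frac{sL}{\epsilon\ln(m/L)},\ \frac{L}{\epsilon^2}\right\}\right).$$
For the values of $s$ in between, our bounds differ by a factor $O(\ln(1/\epsilon))$ (Theorem 4.9). Nelson and Nguyễn (2013) proved the lower bound for $s=1$. The new point is that this price must be paid again for every nonzero of the input.

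Both results come from one construction. We add signed sums of orthonormal vectors to the data, so that any accurate map is nearly linear on them. The image of a sum is then spread over many coordinates, unless all the images share a small set of coordinates. Robust versions of the known dimension bounds exclude that alternative.

## 2 Preliminaries

### 2.1 Notation

We write $\|x\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero entries. A vector is *$s$-sparse* if $\|x\|_0\le s$. A list may contain repetitions, and expectation over a list is uniform. A set or list is *symmetric* if negation leaves it unchanged.

Throughout, $\delta\in(0,1/4]$ is fixed. The positive constants $c,C,\epsilon_0$, and those hidden in asymptotic notation, depend only on $\delta$. Our theorems assume $K^{-1/2}\le\epsilon\le\epsilon_0$, so taking $\epsilon_0$ small also makes $K$ large.

### 2.2 *K*-means

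A data set is a finite list of vectors. A clustering partitions it into at most $K$ clusters. Its residual sum of squares is
$$RSS=\sum_{\omega}\sum_{x\in\omega}\|x-\mu_\omega\|^2=\sum_\omega\frac1{2|\omega|}\sum_{x,y\in\omega}\|x-y\|^2,$$
where $\mu_\omega$ is the mean of the cluster $\omega$.

### 2.3 Distortion and load

Let $f$ be any function from the vectors of a data set to $\mathbb R^m$, and let $RSS_f$ be the objective computed on the images.

**Definition 2.1.** The map $f$ is *$\epsilon$-faithful* if $|RSS_f-RSS|\le\epsilon\,RSS$ for every clustering. Its *load* is the average of $\|f(x)\|_0$ over the data set. We write $t(K,s,m,\epsilon)$ for the supremum, over data sets of $s$-sparse vectors, of the least load of an $\epsilon$-faithful map into $\mathbb R^m$. The value $m=\infty$ means that any dimension is allowed.

A map that preserves all squared distances within $1\pm\epsilon$ is $\epsilon$-faithful. The converse holds if there are at most $K+1$ distinct vectors: merge the copies of two vectors, and give each other vector its own cluster. Makarychev et al. (2019) use the same observation.

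Our hard data sets have at most $K$ vectors, so our lower bounds are equally statements about preserving distances. Repeating the whole list gives hard data sets of arbitrarily large size.

### 2.4 Hashing tricks and random projection

Feature hashing multiplies the input by a random matrix with one nonzero per column, so its load is at most $s$. At the other extreme is the dense map of Johnson and Lindenstrauss (1984), which we use in the following standard form.

**Theorem 2.2.** *For $0<\theta\le1/2$ and any $P\ge2$ vectors, there is a linear map into $O(\theta^{-2}\ln P)$ dimensions that preserves their squared distances within $1\pm\theta$ and changes each dot product $\langle x,y\rangle$, including those with $x=y$, by at most $\theta\|x\|\|y\|$.*

Kane and Nelson (2014) reached this dimension with sparse matrices. Cohen (2016) gave a tradeoff between dimension and sparsity, whose one-dimensional case reads as follows.

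**Theorem 2.3.** *Let $\epsilon,\nu<1/2$ and $2<B\le1/\nu$. There is a random matrix $\Pi$ with $O(B\epsilon^{-2}\ln(1/\nu))$ rows and $r=O(\epsilon^{-1}\log_B(1/\nu))$ nonzeros per column, equal to $\pm r^{-1/2}$ with independent signs, such that $P(|\|\Pi x\|^2-1|>\epsilon)\le\nu$ for every unit vector $x$.*

Makarychev et al. (2019) transferred such guarantees to K-means with any number of inputs. The next statement is their Theorem 3.4, applied as in the proof of their Theorem 3.5. Their condition on the tail expectation follows from ours by the Cauchy–Schwarz inequality.

**Theorem 2.4.** *There is an absolute constant $C_0$ with the following property. Let $K\ge2$ and $\epsilon<1/4$. Suppose that a random linear map $\Pi$ satisfies $\mathbb E\|\Pi x\|^4\le3$ and $P(|\|\Pi x\|^2-1|>\epsilon/C_0)\le(\epsilon/K)^{C_0}$ for every unit vector $x$. Then on any given data set, $\Pi$ is $\epsilon$-faithful with probability at least $1/2$.*

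#### 2.4.1 Earlier lower bounds

Alon (2009), using a rank argument related to that of Welch (1974), showed that $n$ orthonormal vectors need dimension $\Omega(\epsilon^{-2}\ln n/\ln(1/\epsilon))$. Larsen and Nelson (2017) removed the factor $\ln(1/\epsilon)$ for a different point set by an encoding argument. Alon and Klartag (2017) and Jain (2026) settled the remaining range of $\epsilon$.

These results concern dimension. Encoding sparse images directly costs about $\ln m$ bits per position, which cancels the factor $\ln n$ when $m$ is polynomial in $n$.

Nelson and Nguyễn (2013) showed that $n$ unit vectors in $\mathbb R^m$ with dot products at most $\epsilon$ in absolute value need sparsity $\Omega(\epsilon^{-1}\ln n/\ln(m/\ln n))$, provided $m=O(n/\ln(1/\epsilon))$. This applies to nonlinear maps, but does not grow with $s$. Høgsgaard et al. (2023) proved further bounds on the column sparsity of linear maps.

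Lemmas 4.3–4.5 below adapt the arguments of Alon, of Larsen and Nelson, and of Nelson and Nguyễn, respectively.

## 3 Method

We describe the main part of our data sets. It is built from orthonormal vectors $u_1,\dots,u_n$, a constant $\eta\in(0,1)$ to be fixed later, and integers $b_0\le b\le n$. All of $b_0,b,n$ are powers of two. Put $k=b/b_0$.

**Blocks.** We take a list of at most $n$ subsets $S\subseteq[n]$ of size $b$, covering every index equally often, such that for all $z\in\mathbb R^n$,
$$\mathbb E_S\Big(\frac1b\sum_{j\in S}z_j\Big)^2\le\Big(\frac1n\sum_jz_j\Big)^2+\frac4{bn}\sum_jz_j^2.\tag{1}$$
If $b=n$, we take the single block $[n]$. If $b\le4$, any partition works by Jensen's inequality.

Otherwise, we take the neighborhoods of one side of a simple $b$-regular bipartite graph with $n$ vertices on each side and second singular value at most $2\sqrt{b-1}$. Marcus et al. (2015) obtain such graphs by repeated 2-lifts of $K_{b,b}$. Splitting $z$ into its constant and mean-zero parts gives (1).

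**Signs.** We take a list of $O_\eta(b)$ vectors $\sigma\in\{\pm1\}^b$ such that for all $z\in\mathbb R^b$,
$$\mathbb E_\sigma\langle\sigma,z\rangle^2\le(1+\eta)\|z\|^2,\qquad P_\sigma\big(\langle\sigma,z\rangle^2\ge\|z\|^2/2\big)\ge\frac1{20}.\tag{2}$$
Independent uniform samples have both properties with positive probability. The first holds because the empirical covariance of $M\ge b$ samples has error $O(\sqrt{b/M})$ in operator norm, with probability at least $0.9$.

For the second, we use the small-ball method (Koltchinskii and Mendelson, 2015). Under the uniform distribution the event has probability at least $1/12$ by the Paley–Zygmund inequality. For $z\neq0$ it is a disjoint union of two halfspaces. By the Vapnik–Chervonenkis theorem, the empirical measures of all halfspaces have error $O(\sqrt{b/M})$ with probability at least $0.9$. See Vershynin (2018, Chapters 4 and 8) for both sampling bounds.

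Divide the $b$ positions into $k$ chunks of size $b_0$, indexed by $x\in\mathbb F_2^{\log_2k}$. We enlarge the list by multiplying each $\sigma$ by each of the $2k$ patterns that equal $\pm(-1)^{\langle v,x\rangle}$ on chunk $x$, where $v\in\mathbb F_2^{\log_2k}$. This preserves (2) and makes the list invariant under these patterns.

**Sums.** Order each block arbitrarily, so that its elements are identified with the $b$ positions. A *node of depth $l$* is the union of the chunks with a given first $l$ bits. The nodes form a binary tree whose root is the block and whose leaves are the chunks. For each block $S$, sign vector $\sigma$ and node $T$, put
$$y_T=|T|^{-1/2}\sum_{j\in T}\sigma_ju_j.$$

Let $X$ be the set of all the $y_T$ and all the $\pm u_j$. Let $Y$ be the list of the root vectors $y_S$, one for each pair $(S,\sigma)$. Both are symmetric, and each member is a unit vector combining at most $b$ of the $u_j$. Their sizes are $O_\eta(nbk^2)$ in general and $O_\eta(nk^2)$ if $b=n$.

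## 4 Analysis

We first pass from faithful maps to maps that preserve dot products.

**Definition 4.1.** An *$\epsilon$-isometry* on a symmetric set of unit vectors is a map $g$ such that $g(-x)=-g(x)$ and $|\langle g(x),g(y)\rangle-\langle x,y\rangle|\le\epsilon$ for all $x,y$.

Given orthonormal vectors $u_1,\dots,u_n$ in its domain, let $a_j=g(u_j)$ have entries $a_{ji}$, and put $w_i=\frac1n\sum_ja_{ji}^2$. Define
$$\operatorname{out}(D)=\min_{|I|\le D}\sum_{i\notin I}w_i,\qquad \operatorname{big}(r)=\frac1n\sum_{j,i}a_{ji}^2\,\mathbf 1[a_{ji}^2>1/r].$$

Thus $\operatorname{out}(D)$ is the mass missed by the best $D$ coordinates, and $\operatorname{big}(r)$ is the mass in large entries. Note that $1-\epsilon\le\sum_iw_i\le2$. By expanding the squares, every $\epsilon$-isometry satisfies
$$\Big\|\sum_x\lambda_xg(x)\Big\|^2\le\Big\|\sum_x\lambda_xx\Big\|^2+\epsilon\Big(\sum_x|\lambda_x|\Big)^2.\tag{3}$$

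**Lemma 4.2.** *Let $X$ be a symmetric set of unit vectors and $Y$ a nonempty symmetric list of its elements, with $2|X|+|Y|\le K$. Suppose that every $\epsilon$-isometry $g$ from $X$ to $\mathbb R^m$ has $\mathbb E_{y\in Y}\|g(y)\|_0\ge t$. Then there is a data set of at most $K$ vectors from $X$ on which every $\epsilon$-faithful map into $\mathbb R^m$ has load at least $t/4$.*

*Proof.* Take $X$ together with $\lceil|X|/|Y|\rceil$ copies of $Y$. A faithful map $f$ preserves squared distances within $1\pm\epsilon$. Put $g(x)=(f(x)-f(-x))/2$. Then
$$8\langle g(x),g(y)\rangle=\|f(x)-f(-y)\|^2+\|f(-x)-f(y)\|^2-\|f(x)-f(y)\|^2-\|f(-x)-f(-y)\|^2.$$
This differs from $8\langle x,y\rangle$ by at most $\epsilon(2\|x+y\|^2+2\|x-y\|^2)=8\epsilon$, so $g$ is an $\epsilon$-isometry. Since $Y$ is symmetric, $\mathbb E_Y\|f(y)\|_0\ge t/2$. The copies of $Y$ make up at least half of the data set. ∎

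The next two lemmas show that the images cannot be concentrated on a few common coordinates.

**Lemma 4.3.** *If $\epsilon\le1/30$ and $n\ge(2/\epsilon)^2$, every $\epsilon$-isometry satisfies*
$$\operatorname{out}\Big(\frac{\ln n}{400\,\epsilon^2\ln(2/\epsilon)}\Big)\ge\frac12.$$

*Proof.* Put $p=\lfloor\ln n/(2\ln(2/\epsilon))\rfloor\ge1$. Suppose that $\sum_{i\notin I}w_i<1/2$, and let $d=|I|$. Let $G$ be the Gram matrix of the $a_j$, and $B$ that of their restrictions to $I$.

Both $G-B$ and the entrywise power $B^{\circ(2p-1)}$ are positive semidefinite, so $\sum B_{jl}^{2p}\le\sum B_{jl}^{2p-1}G_{jl}$. Hölder's inequality then gives
$$\sum_{j,l}B_{jl}^{2p}\le\sum_{j,l}G_{jl}^{2p}\le n2^{2p}+n^2\epsilon^{2p}\le2n^2\epsilon^{2p}.$$

The average diagonal entry of $B$ is at least $1/4$, so $B^{\circ p}$ has trace at least $n4^{-p}$. Its rank is at most $\binom{d+p-1}p\le(e(1+d/p))^p$. The squared trace is at most the rank times the squared Frobenius norm, and therefore $e(1+d/p)\ge1/(32\epsilon^2)$. Hence $d>p/(100\epsilon^2)$. Finally, $p\ge\ln n/(4\ln(2/\epsilon))$. ∎

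**Lemma 4.4.** *Put $\beta=\delta/8$. There is $\gamma\in(0,1/2]$, depending only on $\delta$, with the following property. Let $\epsilon\le\epsilon_0$ and $\epsilon^{-2}\le n^{1-\beta}$. There is a set $Z$ of $O(n\ln^2n)$ unit vectors, each combining at most $\epsilon^{-2}$ of the $u_j$, such that every $\epsilon$-isometry whose domain contains $Z$ and the $u_j$ satisfies $\operatorname{out}(c\,\epsilon^{-2}\ln n)\ge\gamma$.*

*Proof.* Put
$$q=\Big\lfloor\frac1{81\epsilon^2}\Big\rfloor,\qquad d=\Big\lfloor\frac{\beta q\ln n}{20}\Big\rfloor,\qquad M=\Big\lceil\frac{2dn}q\log_2\frac{10}\epsilon\Big\rceil+1=O(n\ln^2n).$$
Fix an $(\epsilon/2)$-net of the ball of radius 2 in $\mathbb R^d$, of size at most $(9/\epsilon)^d$. A *guess* is a set $J\subseteq[n]$ with $|J|\ge15n/16$, together with a net point $\hat a_j$ for each $j\in J$. There are at most $(10/\epsilon)^{dn}$ guesses. A guess *explains* a set $S\subseteq[n]$ if some $v\in\mathbb R^d$ satisfies
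$$|\langle\hat a_j,v\rangle-\mathbf 1[j\in S]|\le1/3\qquad\text{for all }j\in J.$$

Fix a guess. For each intersection $S\cap J$ arising from an explained set, choose one corresponding vector $(\langle\hat a_j,v\rangle)_{j\in J}$. These vectors lie in a subspace of dimension at most $d$. In the maximum norm, they have length at most $4/3$ and mutual distances at least $1/3$. Comparing volumes shows that there are at most $9^d$ of them.

Now let $S$ be a uniform $q$-subset of $[n]$. We have $P(|S\setminus J|\ge q/2)\le2^q16^{-q/2}=2^{-q}$. Any given intersection with more than $q/2$ elements has probability at most $(q/n)^{q/2}\le n^{-\beta q/2}$. Since $q$ and $n$ are large when $\epsilon_0$ is small, the guess explains $S$ with probability at most
$$2^{-q}+9^dn^{-\beta q/2}\le2^{-q/2}.$$
By a union bound, there are $q$-subsets $S_1,\dots,S_M$ such that no guess explains all of them. Let $Z$ consist of the vectors $z_l=q^{-1/2}\sum_{j\in S_l}u_j$.

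Suppose that $|I|\le d/2$ and $\sum_{i\notin I}w_i<\gamma$. By Markov's inequality, the set $J=\{j:\sum_{i\notin I}a_{ji}^2\le16\gamma\}$ has at least $15n/16$ elements. In each $a_j$ and $g(z_l)$, keep the coordinates in $I$, and apply Theorem 2.2 to the remaining parts with $\theta=\epsilon/(6\sqrt\gamma)$. This takes $O(\gamma\epsilon^{-2}\ln n)$ further dimensions. Choose $\gamma$ so small that this is at most $d/2$, and then $\epsilon_0$ so small that $\theta\le1/2$.

We now have vectors in $\mathbb R^d$ of norm at most 2. For $j\in J$, the dot product of $a_j$ with $g(z_l)$ has changed by at most $\theta\cdot4\sqrt\gamma\cdot\sqrt2\le\epsilon$. Rounding the new $a_j$ to the net changes it by at most another $\epsilon$. It is then within $3\epsilon$ of $q^{-1/2}\mathbf 1[j\in S_l]$. Since $3\epsilon\sqrt q\le1/3$, this guess explains every $S_l$, a contradiction. ∎

We also need the individual entries of the images to be small. This is automatic when the output dimension is limited.

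**Lemma 4.5.** *Let $g$ be an $\epsilon$-isometry into $\mathbb R^m$, and let $1\le p\le m$ be an integer with $(5em/p)^p\le\epsilon n$. For every $\alpha\in(0,1)$,*
$$\operatorname{big}(\alpha^2p/\epsilon)\le6\alpha+\epsilon/\alpha^2.$$

*Proof.* Let $\rho_j$ be the norm of the $p$ entries of $a_j$ that are largest in absolute value. Take a $1/2$-net of the unit sphere of each $p$-dimensional coordinate subspace. Together these nets need at most $5^p\binom mp\le\epsilon n$ points. Assign to each $j$ a net point $v$ with $\langle v,a_j\rangle\ge\rho_j/2$, and group the indices by their net points.

By (3), the mean of the $a_j$ over a group $\Gamma$ has squared norm at most $1/|\Gamma|+\epsilon$. Hence, by Jensen's inequality,
$$\frac1n\sum_j\frac{\rho_j}2\le\sum_\Gamma\frac{|\Gamma|}n\sqrt{\frac1{|\Gamma|}+\epsilon}\le\sqrt{2\epsilon}.$$
So at most a $3\alpha$ fraction of the indices have $\rho_j>\sqrt\epsilon/\alpha$, and they contribute at most $6\alpha$. For any other index, the top $p$ entries have mass at most $\epsilon/\alpha^2$. Its remaining entries have squares at most $\epsilon/(\alpha^2p)$ and are not counted. ∎

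With unrestricted dimension, each $u_j$ could receive a coordinate of its own. We prevent this by making $u_j$ a vertex of a cube. The first two steps of the next proof are standard: a Fourier form of the argument of Enflo (1969), and the level-1 inequality (see O'Donnell, 2014).

**Lemma 4.6.** *Let $g$ be an $\epsilon$-isometry on $\{\zeta/\sqrt h:\zeta\in\{\pm1\}^h\}$, into any dimension, and put $F(\zeta)=g(\zeta/\sqrt h)$. For every $\alpha\in(0,1)$,*
$$\mathbb E_\zeta\sum_iF_i^2\,\mathbf 1[F_i^2>1/(\alpha^2h)]\le240\alpha+136\epsilon.$$

*Proof.* Let $P$ be the degree-one part of the Fourier expansion of $F$, and put $W=\mathbb E\|F-P\|^2$. Since $F$ is odd, $F-P$ has only degrees three and higher. Obtain $\zeta'$ by flipping each bit of $\zeta$ independently with probability $1/4$. Then
$$\tfrac12-\epsilon\le\mathbb E\langle F(\zeta),F(\zeta')\rangle=\sum_U2^{-|U|}\|\hat F(U)\|^2\le\tfrac12(1+\epsilon-W)+\tfrac18W,$$
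so $W\le4\epsilon$.

Let $I=\{i:\mathbb EP_i^2>2/(\alpha h)\}$, so that $|I|\le\alpha h$. Partition the cube into at most $2^{\alpha h}$ cells by the signs of the $P_i$ with $i\in I$, counting zero as positive. If a cell has measure $\mu$ and $\zeta$ has mean $v$ on it, then
$$e^{\|v\|^2}\le\mathbb E[e^{\langle v,\zeta\rangle}\mid\text{cell}]\le e^{\|v\|^2/2}/\mu.$$
Thus $\|v\|^2\le2\ln(1/\mu)$, and the expectation of this bound over the cells is at most $2\alpha h$. By (3), $\mathbb E\|\mathbb E[F\mid\text{cell}]\|^2\le2\alpha+\epsilon$. Since $W\le4\epsilon$, it follows that $\mathbb E\|\mathbb E[P\mid\text{cell}]\|^2\le4\alpha+10\epsilon$.

Each $P_i$ is a linear form in independent signs, so $\mathbb EP_i^4\le3(\mathbb EP_i^2)^2$. Hölder's inequality gives $(\mathbb E|P_i|)^2\ge\mathbb EP_i^2/3$. For $i\in I$, the sign of $P_i$ is constant on each cell, so $\mathbb E(\mathbb E[P_i\mid\text{cell}])^2\ge(\mathbb E|P_i|)^2$. Therefore $\sum_{i\in I}\mathbb EP_i^2\le12\alpha+30\epsilon$.

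Let $Q$ be $P$ with the coordinates in $I$ set to zero. Then
$$\mathbb E\|F-Q\|^2\le12\alpha+34\epsilon,\qquad\mathbb E\sum_iQ_i^4\le\frac{12}{\alpha h}.$$
At least one of $|F_i-Q_i|$ and $|Q_i|$ is at least $|F_i|/2$, so
$$F_i^2\,\mathbf 1[F_i^2>1/r]\le4(F_i-Q_i)^2+16rQ_i^4.$$
Take $r=\alpha^2h$, sum over $i$ and take expectations. ∎

We now come to the main step, which converts these two kinds of information into a bound on nonzeros. From here on, $\gamma$ is the constant of Lemma 4.4 and $\eta=\gamma/7680$.

**Lemma 4.7.** *Build $X$ and $Y$ as in Section 3, with $\epsilon\sqrt{b_0}\le\eta$ and $\epsilon(\log_2k)^2\le\eta$. If an $\epsilon$-isometry $g$ on $X$ satisfies $\operatorname{out}(D)\ge\gamma$ and $\operatorname{big}(r)\le\gamma/2$, then*
$$\mathbb E_{y\in Y}\|g(y)\|_0\ge\frac\gamma{960}\min\{br,D\}.$$

*Proof.* Let $A$ be the linear map with $Au_j=a_j$. We show that $g(y)$ is close to $Ay$, and that $Ay$ is far from sparse.

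For an internal node $T$ with children $T'$ and $T''$, put
$$e_T=g(y_T)-\frac{g(y_{T'})+g(y_{T''})}{\sqrt2}.$$
By (3), $\|e_T\|^2\le(1+\sqrt2)^2\epsilon\le6\epsilon$.

For a leaf $T$, put $e_T=g(y_T)-Ay_T$. Expanding $Ay_T$ in the $a_j$ gives $\langle g(y_T),Ay_T\rangle\ge1-\epsilon\sqrt{b_0}\ge1-\eta$. By (2), $\mathbb E_\sigma\|Ay_T\|^2\le(1+\eta)(1+\epsilon)$. Since $\epsilon\le\eta$,
$$\mathbb E_\sigma\|e_T\|^2\le(1+\epsilon)-2(1-\eta)+(1+\eta)(1+\epsilon)\le6\eta.$$

These errors telescope:
$$g(y_S)-Ay_S=\sum_T\sqrt{|T|/b}\;e_T.$$
Consider two distinct nodes $T_1,T_2$ of equal depth. One of the patterns of Section 3 equals $+1$ on $T_1$ and $-1$ on $T_2$. Multiplying $\sigma$ by it preserves the distribution of $\sigma$, fixes $e_{T_1}$, and negates $e_{T_2}$ because $g$ is odd. Hence $\mathbb E_\sigma\langle e_{T_1},e_{T_2}\rangle=0$. The weights $|T|/b$ sum to one at each depth, so the triangle inequality over the depths gives
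$$\mathbb E_Y\|g(y)-Ay\|^2\le\big(\sqrt{6\epsilon}\,\log_2k+\sqrt{6\eta}\big)^2\le24\eta=\frac\gamma{320}.\tag{4}$$

Next, put $\tau=3/\min\{br,D\}$ and $I=\{i:w_i>2/D\}$, so that $|I|\le D$. Let $z_{ji}=a_{ji}^2$ if $i\notin I$ and $a_{ji}^2\le1/r$, and let $z_{ji}=0$ otherwise. Define
$$v_i=\frac1n\sum_jz_{ji},\qquad V_i=\frac1b\sum_{j\in S}z_{ji}.$$
The two hypotheses on $g$ give $\sum_iv_i\ge\gamma/2$. We also have $v_i\le2/D$ and $\mathbb E_SV_i=v_i$. By (1),
$$\mathbb E_SV_i^2\le v_i^2+\frac{4v_i}{br}\le2\tau v_i.$$
Since $\min\{V,\tau\}\ge V-V^2/(4\tau)$, we obtain $\mathbb E_S\min\{V_i,\tau\}\ge v_i/2$.

For fixed $S$ and $i$, (2) shows that $(Ay_S)_i^2\ge V_i/2$ with probability at least $1/20$. Therefore
$$\mathbb E_Y\sum_i\min\{(Ay)_i^2,\tau\}\ge\frac1{40}\sum_i\frac{v_i}2\ge\frac\gamma{160}.\tag{5}$$
On the other hand, separating the coordinates where $g(y)$ vanishes gives
$$\sum_i\min\{(Ay)_i^2,\tau\}\le\tau\|g(y)\|_0+\|g(y)-Ay\|^2.$$
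Together with (4) and (5), this yields $\tau\,\mathbb E_Y\|g(y)\|_0\ge\gamma/320$. ∎

We can now prove the two theorems.

**Theorem 4.8.** *If $K^{-1/2+\delta}\le\epsilon\le\epsilon_0$ and $s\ge1$, then*
$$t(K,s,\infty,\epsilon)=\Theta(\min\{s,\ L/\epsilon^2\}).$$
*The lower bound holds on a data set of at most $K$ vectors.*

*Proof.* The identity map has load at most $s$. Theorems 2.3 and 2.4, with $B=3$, give a faithful map into $O(L/\epsilon^2)$ dimensions. This proves the upper bound.

For the lower bound, we first ignore $s$ and prove the bound $\Omega(L/\epsilon^2)$ for $K^{-1/2+\delta}\le\epsilon\le\epsilon_1$, where $\epsilon_1$ is a small constant. Let $b_0$ be the largest power of two not exceeding $\eta^2/\epsilon^2$.

*Case 1: $\epsilon\ge K^{-1/20}$.* Let $n$ be the largest power of two not exceeding $\sqrt K$. Put $h=\lfloor L/4\rfloor$ and $b=b_0$, so that $k=1$. For each $\zeta\in\{\pm1\}^h$, let $u_j^\zeta\in(\mathbb R^h)^n$ equal $\zeta/\sqrt h$ in the $j$-th factor and zero elsewhere.

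For fixed $\zeta$, these $n$ vectors are orthonormal. Build the sets of Section 3 and Lemma 4.4 on them. Let $X$ be the union of all these sets and their negatives over all $\zeta$, and let $Y$ be the concatenation of the lists, which have equal lengths. Both have size $O(2^hn(b+L^2))=O(K^{0.8})$.

Let $g$ be an $\epsilon$-isometry on $X$. For fixed $j$, the vectors $u_j^\zeta$ form a cube. Apply Lemma 4.6 with $\alpha=\gamma/2000$ and average over $j$. For small $\epsilon_1$, the mean over $\zeta$ of $\operatorname{big}(\alpha^2h)$ is at most $\gamma/4$. So at least half of the $\zeta$ have $\operatorname{big}(\alpha^2h)\le\gamma/2$. Applying Lemmas 4.4 and 4.7 to these gives
$$\mathbb E_Y\|g(y)\|_0=\Omega(\min\{bh,\ \epsilon^{-2}\ln n\})=\Omega(L/\epsilon^2).$$
Lemma 4.2 finishes this case.

*Case 2: $\epsilon<K^{-1/20}$.* Let $k$ be the largest power of two not exceeding $K^{\delta/4}$, and put $n=b=b_0k$. For large $K$, we have $\epsilon(\log_2k)^2\le\eta$ and
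$$n\epsilon^2\ge\eta^2K^{\delta/4}/4\ge K^{\delta/8}\ge n^\beta.$$
Build $X$ and $Y$ on the standard basis, and add $\pm Z$ from Lemma 4.4 to $X$. The sizes are $O(nk^2+nL^2)=O(K^{1-5\delta/4})$.

Every entry satisfies $a_{ji}^2\le2$, so $\operatorname{big}(1/2)=0$. Also $\ln n\ge L/10$. Lemmas 4.4, 4.7 and 4.2 give the bound $\Omega(\min\{n,\epsilon^{-2}\ln n\})=\Omega(L/\epsilon^2)$.

*Sparse inputs.* Let $\epsilon'\in[K^{-1/2+\delta},\epsilon_1]$. By Theorem 2.2, the hard data set for $\epsilon'$ can be moved into at most $C_1L/\epsilon'^2$ dimensions while preserving squared distances within $1\pm\epsilon'/3$. An $(\epsilon'/3)$-faithful map on the new data set gives an $\epsilon'$-faithful map on the old one, so its load is $\Omega(L/\epsilon'^2)$.

Take $\epsilon_0\le\epsilon_1/3$ and $\epsilon'=\max\{3\epsilon,\sqrt{C_1L/s}\}$. If $\epsilon'\le\epsilon_1$, the new vectors are $s$-sparse and we are done.

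Otherwise $s=O(L)$. Let $X=Y$ be the cube of Lemma 4.6 with $h=\min\{s,\lfloor L/4\rfloor\}$, and put $\alpha=1/1000$. By that lemma, the entries with squares at most $1/(\alpha^2h)$ carry expected mass at least $1/2$. Hence $\mathbb E_Y\|g(y)\|_0\ge\alpha^2h/2=\Omega(s)$, and Lemma 4.2 completes the proof. ∎

**Theorem 4.9.** *Let $K^{-\delta/10}\le\epsilon\le\epsilon_0$, $2L\le m\le K^{1-\delta}$ and $1\le s\le2^{\sqrt{\eta/\epsilon}}$. Put $R=L/(\epsilon\ln(m/L))$.*

1. *We have $t(K,s,m,\epsilon)=\Omega\big(\min\{sR,\ L/(\epsilon^2\ln(1/\epsilon))\}\big)$.*
2. *If $s\ge\epsilon^{-2}$, then $t(K,s,m,\epsilon)=\Omega(\min\{sR,\ L/\epsilon^2\})$.*
3. *If $m\ge L/\epsilon^3$, then $t(K,s,m,\epsilon)=O(\min\{sR,\ L/\epsilon^2\})$, and a linear map attains this bound.*

*In particular, the bounds match when $m\ge L/\epsilon^3$ and either $s\le1/\epsilon$ or $s\ge1/\epsilon^2$.*

*Proof.* Let $n$ and $b$ be the largest powers of two not exceeding $K^{1-\delta/2}$ and $\min\{s,L/\epsilon\}$, respectively, and put $b_0=1$. Build $X$ and $Y$ on the standard basis. If $s\ge\epsilon^{-2}$, add $\pm Z$ from Lemma 4.4 to $X$. All vectors are $s$-sparse, and the sizes are $O(nb^3+nL^2)=O(L^3K^{1-\delta/5})$. The bound on $s$ ensures that $\epsilon(\log_2k)^2\le\eta$.

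Let $g$ be an $\epsilon$-isometry from $X$ to $\mathbb R^m$. By Lemma 4.3, $\operatorname{out}(D)\ge\gamma$ for some $D=\Omega(L/(\epsilon^2\ln(1/\epsilon)))$. If $s\ge\epsilon^{-2}$, Lemma 4.4 allows $D=\Omega(L/\epsilon^2)$.

Put $\Lambda=\ln(m/L)\ge\ln2$ and $p=\max\{1,\lfloor c_1L/\Lambda\rfloor\}$, where $c_1$ is a small absolute constant. We check the hypothesis of Lemma 4.5. Since $\epsilon n\ge K^{1-0.6\delta}/2\ge5em$, it holds if $p=1$. Otherwise, as $p\ln(5em/p)$ increases for $p\le m$,
$$p\ln\frac{5em}p\le c_1L\Big(1+\frac{\ln(5e\Lambda/c_1)}\Lambda\Big)\le\frac L2\le\ln(\epsilon n).$$

Apply Lemma 4.5 with $\alpha=\gamma/24$. For small $\epsilon_0$, it gives $\operatorname{big}(r)\le\gamma/2$ with $r=\alpha^2p/\epsilon=\Omega(R)$. Since $R\ge1/\epsilon$, we have $br=\Omega(\min\{sR,L/\epsilon^2\})$. Lemmas 4.7 and 4.2 prove the first two claims.

For the third, use Theorem 2.3 with accuracy $\epsilon/C_0$ and $\nu=(\epsilon/K)^{C_0}$. The independent signs give $\mathbb E\|\Pi x\|^4\le3$ for unit $x$, so Theorem 2.4 applies. With $B=3$, the matrix has $O(L/\epsilon^2)\le m$ rows, which bounds its load. With $B=c\,m\epsilon^2/L$, it has at most $m$ rows. Since $m\ge L/\epsilon^3$, we then have $\ln B=\Omega(\ln(m/L))$. Each column therefore has $O(R)$ nonzeros, and the load is $O(sR)$.

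Finally, if $s\le1/\epsilon$ and $m\ge L/\epsilon^3$, then $sR\le L/(3\epsilon^2\ln(1/\epsilon))$, so the first and third bounds agree. ∎

Within their ranges, these theorems show how far hashed K-means can be improved. For $s\le L/\epsilon^2$, no method reduces its worst-case load by more than a constant factor. For $s\le1/\epsilon$, any method that shrinks the dimension to a value $m$ between $L/\epsilon^3$ and $K^{1-\delta}$ must multiply the load by $\Omega(R)$, which is $\Omega(1/\epsilon)$. If also $\ln(m/L)\le1/\epsilon$, then inputs with only about $\epsilon^{-2}$ nonzeros can already require as many output nonzeros as a dense random projection, up to a constant factor.

## 5 Future Work

Theorem 4.9 leaves a factor $\ln(1/\epsilon)$ open for $1/\epsilon<s<1/\epsilon^2$, and we do not claim tightness for $m<L/\epsilon^3$. For $s>2^{\sqrt{\eta/\epsilon}}$, our lower bounds persist by monotonicity in $s$, but the errors in (4) prevent us from proving further growth at rate $R$. We do not know whether nonlinear maps help there.

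## 6 Conclusion

We bounded the number of nonzeros produced by arbitrary maps that preserve all K-means objectives. For $K^{-1/2+\delta}\le\epsilon\le\epsilon_0$ and unrestricted dimension, the better of feature hashing and dense random projection has optimal worst-case load up to a constant factor. In the ranges where Theorem 4.9 is tight, random projection is optimal for a prescribed dimension as well, even among nonlinear maps chosen after seeing the data.
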